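# The Cone of Monge Arrays: Extremal Rays in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rudolf and Woeginger determined the extremal rays of the cone of nonnegative Monge matrices. We study this cone for arrays of dimension $d\ge3$ with all sides at least two. We list all extremal rays for the formats $m\times n\times2$ and $3\times3\times n$. In every other format with a sufficiently large number $N$ of entries there are $2^{\Omega(N)}$ extremal rays, and some of them require integer entries of size $2^{\Omega(N)}$. Moreover, every pointed rational polyhedral cone occurs as a face in some format $3\times m\times n$. As an application, dominance with respect to all $m\times n\times 2$ Monge arrays is decided in linear time.

*Key Words:* Monge array, cone, extremal ray, submodular function, supermodular order.

## 1 Introduction

Let $L=[n_1]\times\cdots\times[n_d]$, where $[n]=\{1,\dots,n\}$ and all $n_a\ge2$. An array $C:L\to\mathbb R$ is a *Monge array* of *format* $n_1\times\cdots\times n_d$ if

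$$C(x\wedge y)+C(x\vee y)\le C(x)+C(y)\qquad\forall x,y\in L ,$$

where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Formats that differ only in the order of their sides are identified. Monge arrays are the submodular functions on a product of chains. They are also the costs for which the greedy rule solves the $d$-dimensional transportation problem (Bein, Brucker, Park and Pathak [1]).

For $m\times n$ matrices, Rudolf and Woeginger [12] proved that the nonnegative Monge cone has $m+n+2(m-1)(n-1)$ extremal rays, all spanned by 0-1 matrices. Its faces and its volume were studied by Erickson and Kretschmann [6] and by Erickson and Jones [5]. Beyond matrices, Promislow and Young [11] determined the rays modulo modular functions for some special lattices, and Grabisch and Kroupa [7] gave an extremality criterion on distributive lattices. Most other work concerns the format $2\times\cdots\times2$. There Haiman and Yao [8] bounded the number and the coefficients of the rays, and Loho, Padrol and Poullot [9] constructed $2^{2^{d-2}}$ rays for large $d$. We know of no earlier complete list for an infinite family of formats with $d\ge3$.

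This paper extends the theorem of [12] to two such families and shows that they are the only ones with few rays. For $m\times n\times2$ arrays the rays are described by lattice paths and counted exactly (Theorem 2.5). For $3\times3\times n$ arrays there are $\Theta(n^8)$ rays, which come from finitely many patterns (Theorem 2.6). In both families the number of rays is $2^{O(\sqrt N)}$, where $N=|L|$. In all other formats with $d\ge3$ and large $N$, it is at least $2^{cN}$ for an absolute constant $c>0$, and the largest entry of a primitive integer generator is $2^{\Theta(N)}$ (Theorem 2.10). For fixed $d$ the count is best possible up to the value of $c$. For $2\times\cdots\times2$ it is already known from [9], with a better constant. Finally, the faces for three layers include all pointed rational polyhedral cones (Theorem 2.11). Section 3 applies these results to the comparison of two solutions under all Monge costs.

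## 2 The Cone of Monge Arrays

We regard $L$ as a grid graph. A *square* is a set $\sigma=\{x,x+e_a,x+e_b,x+e_a+e_b\}\subseteq L$ with $a\ne b$. The *density* of an array $C$ is the function

$$\delta C(\sigma)=C(x+e_a)+C(x+e_b)-C(x)-C(x+e_a+e_b).$$

Densities are written as formal sums of squares. It is well known that $C$ is Monge if and only if $\delta C\ge0$, and that $\delta C=0$ if and only if $C$ is a *sum array* $\sum_a u_a(x_a)$.

Let $\mathcal M$ be the cone of nonnegative Monge arrays and let $\mathcal K$ be the cone of densities of Monge arrays. A Monge array is *irreducible* if its density spans an extremal ray of $\mathcal K$. For an arbitrary array $C'$, write $C'\prec C$ if $\delta C'$ vanishes wherever $\delta C$ does. We use two standard facts on polyhedral cones.

**Observation 2.1:** *(i) A Monge array $C$ with $\delta C\neq0$ is irreducible if and only if $\delta C'$ is a multiple of $\delta C$ for every $C'\prec C$.*

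*(ii) If a linear map takes one pointed polyhedral cone onto another, then every extremal ray of the second is the image of an extremal ray of the first.* □

A *slice* is a set $\{x\in L:x_a=i\}$. Arbitrary values on a maximal chain $\pi$ of $L$ extend to a unique sum array. Hence for every $C$ there is a unique array $C^\pi$ that has the density of $C$ and vanishes on $\pi$. The next lemma rests on the greedy argument of Edmonds [4].

**Lemma 2.2:** *The extremal rays of $\mathcal M$ are spanned by the indicators of the slices and by the arrays $C^\pi$, where $C$ is irreducible and $\pi$ is a maximal chain. For each $\pi$, the members of $\mathcal M$ that vanish on $\pi$ form a face which $\delta$ maps isomorphically onto $\mathcal K$.*

*Proof:* Let $S$ be a sublattice of $L$, and let a Monge array $C$ vanish on a maximal chain $z_0<\dots<z_l$ of $S$. For $x\in S$, the join of $x\wedge z_j$ and $z_{j-1}$ is $z_{j-1}$ or $z_j$. The Monge inequality therefore gives $C(x\wedge z_{j-1})\le C(x\wedge z_j)$, and so $C\ge0$ on $S$. For $S=L$ this proves the last assertion, and with it the extremality of the arrays $C^\pi$.

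The nonnegative sum arrays also form a face. Subtracting from each $u_a$ its minimum shows that this face is generated by the slice indicators. These are extremal because no slice contains another.

Now let $C$ span an extremal ray with $\delta C\ne0$. Its zero set $S$ is empty or a sublattice. Suppose that $S$ contains no maximal chain of $L$. Then some sum array $W\neq0$ vanishes on a maximal chain of $S$. The first paragraph, applied to $\pm W$, shows that $W$ vanishes on $S$. Thus $C\pm\varepsilon W\in\mathcal M$ for small $\varepsilon$, a contradiction. Hence $C$ vanishes on some $\pi$. It is extremal in the corresponding face and so irreducible. □

Write $L=P\times[n]$, denote the layers of $C$ by $C_1,\dots,C_n$, and put $G_t=C_t-C_{t+1}$. We call $\delta C_t$ the *state* before *time* $t$. An *upset* is an upward closed set $U\subseteq P$, and it is *proper* if $\emptyset\ne U\ne P$. A summand $\lambda1_U$ of $G_t$, with $U$ proper, is called the *move* $U$ with *amount* $\lambda$ at time $t$. It changes the state by $\lambda\mu(U)$, where

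$$\mu(U)=-\delta1_U$$

is its *effect*. The move *raises* the squares on which $\mu(U)>0$ and *lowers* those on which $\mu(U)<0$. We write $\top$ for the upset consisting of the largest point of $P$, and $\bot$ for the complement of the smallest point.

The values of $\delta C$ on the squares between layers $t$ and $t+1$ are the increments of $G_t$ along the edges of $P$. This gives the following.

**Observation 2.3:** *$C$ is Monge if and only if all states are nonnegative and all $G_t$ are nondecreasing. If $C'\prec C$, then $G'_t$ is constant on every connected set on which $G_t$ is constant. In particular, if $G_t=\lambda1_U+\mathrm{const}$, then $G'_t=\lambda'1_U+\mathrm{const}$.* □

We first treat two layers, so let $P=[m]\times[n]$ and draw its points as the cells of a matrix. The squares then correspond to the interior corners of the cells. The boundary of an upset $U$ is a lattice path that runs downwards and leftwards from the upper right to the lower left corner. The effect $\mu(U)$ is $+1$ at interior turns from left to down, $-1$ at interior turns from down to left, and $0$ elsewhere.

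**Lemma 2.4:** *Every nondecreasing matrix $G$ is a constant plus a positive combination of indicators of proper upsets such that no square is raised by one of these upsets and lowered by another.*

*Proof:* Let $g_N,g_E,g_S,g_W\geq0$ be the increments of $G$ along the upper, right, lower and left edge of a square. On this square

$$-\delta G=g_S-g_N=g_E-g_W .$$

If $G$ is not constant, some edge in the first row or the last column has a positive increment. Enter the adjacent square across this edge and walk downwards or leftwards. Go straight on if the opposite edge has a positive increment, and turn otherwise.

A turn from down to left occurs only if $g_N>0=g_S$, and then $g_W>0$ and $-\delta G<0$. A turn from left to down occurs only if $g_E>0=g_W$, and then $g_S>0$ and $-\delta G>0$. The walk thus crosses only edges with positive increment until it leaves the grid. It bounds a proper upset $U$, and $\mu(U)$ has the sign of $-\delta G$ wherever $\mu(U)\neq0$.

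Let $\lambda>0$ be the least of the crossed increments and of the values $|\delta G|$ at the turns. Subtracting $\lambda1_U$ reverses the sign of no increment and of no value of $\delta G$. It keeps all zeros among them and creates a new one. Induction completes the proof. □

For the square $\sigma$ with smallest point $(i,j)$, let $R_\sigma$ and $L_\sigma$ be the indicators of $\{(p,q):p\le i,\ q>j\}$ and $\{(p,q):p>i,\ q\le j\}$. Both have density $\sigma$. Together with the indicators of the rows and columns, they form the list of [12].

If $\sigma_1,\dots,\sigma_k$ are the squares raised by an upset $U$, ordered from top to bottom, put

$$\mathcal B^+(U)=\{R_{\sigma_1}+\dots+R_{\sigma_h}+L_{\sigma_{h+1}}+\dots+L_{\sigma_k}\ :\ 0\le h\le k\}.$$

For $k=0$ this set is $\{0\}$. Define $\mathcal B^-(U)$ in the same way from the squares lowered by $U$.

**Theorem 2.5:** *(Characterization for two layers). For $m,n\ge2$, the extremal rays of the cone of nonnegative $m\times n\times2$ Monge arrays are spanned by the following pairs $(C_1,C_2)$:*

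*(a) $(B,B)$, where $B$ is the indicator of a row or a column, or a matrix $R_\sigma$ or $L_\sigma$;*

*(b) $(B+1_U,\,B)$, where $U\ne\emptyset$ is an upset and $B\in\mathcal B^+(U)$;*

*(c) $(B,\,B+1_{P\setminus U})$, where $U\ne P$ is an upset and $B\in\mathcal B^-(U)$.*

*Their number is*

$$m+n+2(m-1)(n-1)+2(m+n-1)\binom{m+n-2}{m-1}.$$

*Proof:* Superscripts $\pm$ on a density denote its positive and negative part. For a proper upset $U$, let $W_U$ be an array with $G_1=1_U$ and with the states $\mu(U)^-$ and $\mu(U)^+$. It is Monge. If $C'\prec W_U$, then $G_1'=\lambda1_U+\mathrm{const}$, and on each square one of the two states of $C'$ vanishes. Hence $\delta C'=\lambda\,\delta W_U$, and $W_U$ is irreducible. So is $(R_\sigma,R_\sigma)$.

Given any Monge array $C$, write $G_1=\mathrm{const}+\sum\lambda_U1_U$ as in Lemma 2.4. There is no cancellation in $\delta C_2-\delta C_1=\sum\lambda_U\mu(U)$. With $\nu=\min(\delta C_1,\delta C_2)\geq 0$ we therefore have

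$$\delta C_1=\nu+\sum\lambda_U\mu(U)^-,\qquad \delta C_2=\nu+\sum\lambda_U\mu(U)^+ .$$

Thus the densities of the arrays $W_U$ and $(R_\sigma,R_\sigma)$ generate $\mathcal K$.

It remains to apply Lemma 2.2. The slices are the rows and columns in (a), the case $U=P$ of (b) and the case $U=\emptyset$ of (c). A maximal chain $\pi$ of $L$ projects to a maximal chain $\bar\pi$ of $P$ and changes layers at some $z\in\bar\pi$. Let $\sigma$ have smallest point $(i,j)$. If $\bar\pi$ leaves row $i$ before it leaves column $j$, then $R_\sigma$ vanishes on $\bar\pi$. Otherwise $L_\sigma$ does. This gives the rest of (a).

Let $C=W_U^\pi$. If $z\notin U$, then $C_1=C_2+1_U$. No point of $\bar\pi$ below $z$ lies in $U$, so $C_2$ vanishes on all of $\bar\pi$. Its density is $\mu(U)^+=\sigma_1+\dots+\sigma_k$. The row indices of these squares increase and their column indices decrease. Hence those for which $R_\sigma$ vanishes on $\bar\pi$ form an initial segment, and $C_2\in\mathcal B^+(U)$. Every initial segment occurs: take $z=(1,1)$ and a chain that goes down, then along a whole row, then down again. If $z\in U$, the same argument applies to $C_1$ and gives (c).

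The listed arrays span different rays. A proper upset contributes two more rays than its path has interior turns, and this path has exactly two turns on the border. The two other upsets have one turn and one ray each. So the rays in (b) and (c) are as many as the turns in all lattice paths. A turn has $m+n-1$ possible positions and two orientations, and the other steps can be arranged in $\binom{m+n-2}{m-1}$ ways. □

Next let $P=[3]\times[m]$. Let $X_j$ and $Y_j$ be the squares with smallest points $(1,j)$ and $(2,j)$, and read $X_0,X_m,Y_0,Y_m$ as zero. For $m\ge a\ge b\ge c\ge0$, let $U(a,b,c)$ be the upset that omits the first $a$, $b$ and $c$ points of the three rows. Then

$$\mu(U(a,b,c))=-X_a+X_b-Y_b+Y_c .\tag{1}$$

For $m=3$ put $\alpha=X_1$, $\beta=X_2$, $\gamma=Y_1$ and $\omega=Y_2$. By (1), four moves have effect zero, and we call them *neutral*. The other fourteen are named by their effects:

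- the moves $\pm\alpha$ and $\pm\omega$;
- the *starts* $+\beta,\ +\gamma,\ \beta-\omega,\ \gamma-\omega,\ \beta+\gamma-\omega$;
- the *ends* $-\beta,\ -\gamma,\ \alpha-\beta,\ \alpha-\gamma,\ \alpha-\beta-\gamma$.

Among the starts, and among the ends, the first two are *plain* and the last is *joint*.

A *schedule* is a collection of moves with amounts, at times $0,\dots,n$, whose total effect is zero. At time $0$ only the four moves $+\sigma$ are allowed, and at time $n$ only the four moves $-\sigma$. These merely record the first and the last state. A schedule determines a $3\times3\times n$ array up to a sum array.

An *interval* of $\beta$ consists of a start and a strictly later end, both of amount 1 and both involving $\beta$. Intervals of $\gamma$ are defined likewise. A schedule is *elementary* if it has one of the following forms, where moves are joint only when stated.

(E0) One neutral move; or a move $+\sigma$ and a strictly later move $-\sigma$, with $\sigma\in\{\alpha,\omega\}$. The amounts are 1.

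(E1) One interval of $\beta$ or $\gamma$.

(E2) An interval of $\beta$ and an interval of $\gamma$ that share a joint start, a joint end, or both. Two separate starts, or two separate ends, may be simultaneous only if both are plain.

(E3) An interval from $t_1$ to $t_4$ of one of $\beta,\gamma$, and intervals from $t_1$ to $t_2$ and from $t_3$ to $t_4$ of the other, where $t_1<t_2<t_3<t_4$. The start at $t_1$ and the end at $t_4$ are joint.

In (E1)–(E3), the schedule is completed by moves $-\alpha$ and $+\omega$ of positive amount so that all states are nonnegative and the total effect is zero. Each move $-\alpha$ must reduce $\alpha$ to zero, at a time when $\alpha$ is not raised. Each move $+\omega$ must find $\omega$ at zero, at a time when $\omega$ is not lowered.

**Theorem 2.6:** *(Characterization for $3\times3\times n$). The extremal rays of $\mathcal K$ are spanned precisely by the densities of the elementary schedules. Hence the extremal rays of $\mathcal M$ are spanned by the slice indicators and the arrays $C^\pi$, where $C$ has an elementary schedule. There are $\Theta(n^8)$ of them, and they have integer generators with entries bounded independently of $n$.*

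*Proof:* A *run* of a square is a maximal sequence of consecutive states that are positive on it.

Let $C$ be irreducible. By Lemma 2.4, $C$ has a schedule with positive amounts in which no square is raised and lowered simultaneously. A move that raises $\sigma$ is thus followed by a state in a run of $\sigma$, and a move that lowers $\sigma$ is preceded by one. Assign the move to that run. In each run, the raising and lowering amounts balance.

Suppose we choose new nonnegative amounts, not all zero, that also balance in every run. The resulting array satisfies $C'\prec C$, so $\delta C'$ is a multiple of $\delta C$. The factor is positive, since simultaneous moves never cancel. We may therefore replace the schedule by the new one. If a neutral move occurs, or if $\beta$ and $\gamma$ have no runs, this leads at once to (E0).

Otherwise form a digraph whose nodes are the runs of $\beta$ and $\gamma$ and one extra node $*$. Every start and every end is an arc. Its head is the run of $\beta$ that it raises or the run of $\gamma$ that it lowers. Its tail is the run of $\beta$ that it lowers or the run of $\gamma$ that it raises. A missing head or tail is $*$. The amounts form a nonzero circulation, so there is a simple directed cycle.

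Give the moves of this cycle the amount 1. Only $-\alpha$ lowers $\alpha$, so every run of $\alpha$ has such a move. Keep one per run, with the amount that balances the run. Do the same with $+\omega$, and give all other moves the amount 0.

Now every run of $\beta$ or $\gamma$ is an interval, and the intervals are linked by joint moves into a path or a cycle. An interval that is linked to two different intervals strictly contains both, because these are disjoint and share its first and its last time. Two intervals of this kind cannot be linked to each other. This leaves the patterns in (E1)–(E3), and the conditions on $-\alpha$ and $+\omega$ hold by construction.

For the restriction in (E2), identify upsets with their indicators and note that

$$\begin{aligned}U(2,1,1)+U(1,1,0)&=U(2,1,0)+U(1,1,1),\\ U(3,1,0)+U(2,0,0)&=U(2,1,0)+U(3,0,0),\\ U(2,1,1)+U(3,1,0)&=U(2,1,0)+U(3,1,1).\end{aligned}$$

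So two simultaneous ends that are not both plain can be replaced by the joint end together with a neutral move or $+\alpha$. Then some $C'$ of type (E0) satisfies $C'\prec C$, which contradicts irreducibility. Starts are handled by reversing all three indices.

Conversely, let $C$ have an elementary schedule and let $C'\prec C$. We claim that $C'$ has a schedule with the same moves and real amounts. This is clear at times $0$ and $n$, and for (E0). At any other time $t$ there are two cases.

*(Case 1).* There is at most one start or end $U$, possibly accompanied by $-\alpha=\bot$ and $+\omega=\top$. If $\bot$ accompanies $U$, then $U$ does not change $\alpha$. So $P\setminus U$ contains two or four points of $\alpha$, and it stays connected when $(1,1)$ is removed. The same holds for $\top$, $U$ and $(3,3)$. If there is no start or end, we use that $P$ stays connected when these corners are removed. Observation 2.3 gives the claim.

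*(Case 2).* There are two plain ends (two plain starts are symmetric). Then no other move occurs at time $t$, and all states vanish on $\alpha$. The rows of $G_t$ are $(0,1,2)$, $(1,2,2)$, $(2,2,2)$. Hence $G'_t$ is constant on the six points with value 2 and satisfies $\delta G'_t(\alpha)=0$. These conditions define a space of dimension three, which is spanned by the constants and the two moves.

The amounts of $C'$ balance in every run of $C$. As the intervals are linked, all starts and ends have the same amount, and this amount determines those of $-\alpha$ and $+\omega$. In (E0) there is likewise only one free amount. So $C$ is irreducible.

An elementary schedule has at most eight moves, with amounts 1 or 2. The sequence

$$+\omega,\quad \beta+\gamma-\omega,\quad \alpha-\beta,\quad -\alpha,\quad +\omega,\quad \beta-\omega,\quad \alpha-\beta-\gamma,\quad -\alpha$$

is elementary at any eight increasing times in $[n-1]$. So $\mathcal K$ has $\Theta(n^8)$ extremal rays. If there is no move at time $t$, then layers $t$ and $t+1$ of $C^\pi$ coincide, since $\pi$ contains an edge between them. Deleting these repetitions leaves an integer array with at most nine layers. It vanishes on a maximal chain, and its density comes from a finite list. This bounds the entries of $C^\pi$, and also the number of different arrays $C^\pi$ for each $C$. □

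We turn to the remaining formats. The first lemma uses the familiar fact that partial minimization preserves submodularity (Topkis [14]).

**Lemma 2.7:** *Every nonnegative Monge array on a sublattice $S$ of $L$ extends to a nonnegative Monge array on $L$.*

*Proof:* Put $\hat C(x)=\min_{s\in S}\,(C(s)+\Lambda\|x-s\|_1)$ with $\Lambda\ge\max C$. Then $\hat C=C$ on $S$. If $s$ and $s'$ attain the minima for $x$ and $y$, use $s\wedge s'$ for $x\wedge y$ and $s\vee s'$ for $x\vee y$. In each coordinate the sum of the two distances does not increase, so $\hat C$ is Monge. □

The key point is that the cross-sections $3\times4$ and $2\times2\times2$ allow a state to be doubled. Call a sequence of moves, one at each time, *rigid* for a given first state if the resulting array is irreducible.

**Lemma 2.8:** *For $P=[3]\times[4]$ and for $P=[2]^3$, there are a state $Z\neq0$ and two rigid sequences, each of at most eleven moves of amount 1. The doubling sequence leads from $Z$ to $2Z$. The copying sequence leads from $Z$ to $Z$ and contains both $\top$ and $\bot$.*

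*Proof:* We display the sequences with their states, all of which are nonnegative. An array $C'\prec C$ uses the same moves, with some amounts $z_t$. We shall see that its first state is $\lambda Z$ for some $\lambda$. The last column lists equations that are forced by squares returning to zero.

For $P=[3]\times[4]$ take $Z=X_2$. The claim on the first state is trivial, and (1) gives the following table.

| $t$ | move | state afterwards | equations |
|---|---|---|---|
| 1 | $U(4,4,3)=\top$ | $X_2+Y_3$ | |
| 2 | $U(4,3,1)$ | $X_2+X_3+Y_1$ | $z_2=z_1$ |
| 3 | $U(2,1,0)$ | $X_1+X_3$ | $z_3=\lambda=z_2$ |
| 4 | $U(1,0,0)=\bot$ | $X_3$ | $z_4=z_3$ |
| 5 | $U(4,4,2)$ | $X_3+Y_2$ | |
| 6 | $U(3,2,1)$ | $X_2+Y_1$ | $z_6=z_2=z_5$ |
| 7 | $U(4,4,3)$ | $X_2+Y_1+Y_3$ | |
| 8 | $U(4,3,2)$ | $X_2+X_3+Y_1+Y_2$ | $z_8=z_7$ |
| 9 | $U(3,1,0)$ | $X_1+X_2+Y_2$ | $z_9=z_8=z_6$ |
| 10 | $U(1,0,0)$ | $X_2+Y_2$ | $z_{10}=z_9$ |
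| 11 | $U(4,2,0)$ or $U(2,2,0)$ | $2X_2$ or $X_2$ | $z_{11}=z_8$ |

For $P=[2]^3$ use Boolean coordinates, and let $S_i$ and $S_i'$ be the squares $x_i=0$ and $x_i=1$. Take $Z=\delta1_\bot=S_1+S_2+S_3$. For every density, the difference of its values on $S_i'$ and $S_i$ is independent of $i$. So a density that vanishes on all $S'_i$ is a multiple of $Z$. The copying sequence is as follows, and the doubling sequence omits move 4.

| $t$ | move | effect | state afterwards | equations |
|---|---|---|---|---|
| 1 | $\top$ | $S_1'+S_2'+S_3'$ | $Z+S_1'+S_2'+S_3'$ | |
| 2 | $x_2\vee x_3$ | $-S_1-S_1'$ | $S_2+S_3+S_2'+S_3'$ | $z_2=\lambda=z_1$ |
| 3 | $x_2\wedge(x_1\vee x_3)$ | $S_1+S_3-S_2'$ | $Z+S_3+S_3'$ | $z_3=z_1$ |
| 4 | $\bot$ | $-Z$ | $S_3+S_3'$ | $z_4=z_3$ |
| 5 | $x_3\wedge(x_1\vee x_2)$ | $S_1+S_2-S_3'$ | $Z$ | $z_5=z_1$ |

In all four sequences every $z_t$ equals $\lambda$. □

We shall run these sequences in many tiles at once and tie the scales of neighbouring tiles together. Joining irreducible pieces after scaling them and adding modular terms is also the idea behind the construction in [9]. Here the ties follow a Hamiltonian path, so that the doubling factors multiply. We write $|y|$ for the sum of the coordinates of $y$.

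**Lemma 2.9:** *Every product of finite chains $T$ has a Hamiltonian path $y_1,\dots,y_\tau$ and integer functions $g_0,g_1$ with the following property. The function $g_i$ is constant on each edge $y_jy_{j+1}$ with $j\equiv i\pmod2$, and strictly increasing along every other edge of $T$.*

*Proof:* This is trivial for one point. Let $T=[m]\times T'$ with $m\ge2$, and take $y'_j$ and $g'_i$ for $T'$ by induction. Traverse the lines $[m]\times\{y_j'\}$ in turn, upwards for odd $j$ and downwards for even $j$. An edge between first coordinates $z$ and $z+1$ then has an index congruent to $z$ modulo 2. The edge between lines $j$ and $j+1$ has index $jm$. It lies at $z=m$ for odd $j$ and at $z=1$ for even $j$. For a large integer $\Lambda$, the required functions are therefore

$$g_i(z,y')=\Lambda\Big\lfloor\frac{z+i}2\Big\rfloor+\begin{cases}g'_0(y')& z=1,\ i=0,\\ g_1'(y')& z=m,\ i\equiv m\pmod 2,\\ |y'|&\text{otherwise.}\end{cases}$$

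□

Let $r$ be the number of extremal rays of $\mathcal M$. Let $H$ be the largest entry that occurs in their primitive integer generators.

**Theorem 2.10:** *(All other formats). There are absolute constants $c>0$ and $N_0$ such that, for every format with $d\ge3$ and $N\ge N_0$ entries other than $m\times n\times2$ and $3\times3\times n$,*

$$2^{cN}\le r\le(ed^2)^N\qquad\text{and}\qquad 2^{cN}\le H\le2^{N-1}.$$

*The upper bounds hold for every format.*

*Proof:* The upper bounds are routine (cf. [8]). The cone $\mathcal M$ is defined by at most $d^2N$ integer inequalities of Euclidean norm at most 2. An extremal ray is determined by $N-1$ of them. This bounds $r$, and Cramer's rule with Hadamard's inequality bounds $H$.

For the lower bounds we first consider $Q\times[n]$, where $n\ge54$ and the box $Q$ is tiled by $\tau$ translates of one of the boxes $P$ of Lemma 2.8. Here $P$ is padded with sides of length one if necessary. The tiles form a product of chains $T$, and we number them as in Lemma 2.9. Put $k=\lfloor(n-43)/11\rfloor\ge n/64$. Divide the times into a period of length 21, then $k$ periods of length 11, then a period of length 21. Any remaining times are idle. Let $t_0$ and $t_1$ be the middle times of the first and the last period.

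*Moves in the tiles.* For every tile and each of the $k$ short periods, choose freely between copying and doubling. In the two long periods use the copying sequence. Tile $j$ begins in the state $\lambda_jZ$, and each sequence is scaled to the current state. The last state is then $\rho_j\lambda_jZ$, where $\rho_j$ is a power of two.

Tiles $j$ and $j+1$ are *tied* at time $t_i$, where $i\equiv j\pmod2$. This means that at this time the lower of the two, in the order of $T$, makes the move $\top$, and the upper one makes the move $\bot$. Each tile has at most one tie in each long period, so this can be arranged by shifting the copying sequences within these periods. The two amounts in a tie are made equal by setting $\lambda_1=1$ and

$$\rho_{j+1}\lambda_{j+1}=\rho_j\lambda_j\quad(j\text{ odd}),\qquad\lambda_{j+1}=\lambda_j\quad(j\text{ even}).\tag{2}$$

*Assembly.* On tile $y$, let $G_t$ be the current move times its amount (zero if the tile is idle), plus a constant. This constant is $\Lambda g_i(y)$ if $t=t_i$ and $\Lambda|y|$ at all other times, where $\Lambda$ exceeds all amounts. Then $G_t$ is nondecreasing within tiles and between tiles that are not tied at time $t$.

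Two tied tiles have the same constant, and they are joined by at least two edges. One of these enters the smallest point of the upper tile, and a different one leaves the largest point of the lower tile. The increment of $G_t$ is zero on these two edges and positive on any others. So all $G_t$ are nondecreasing.

Choose $C_1$ with density $\lambda_jZ$ on tile $j$, and put $C_{t+1}=C_t-G_t$. Let $y(x)\in T$ be the tile containing $x$. The array $\Phi(x)=-\sum_{a\ne b}y(x)_a\,x_b$ has density zero on the squares inside tiles and positive density on all other squares of $Q$. After a large multiple of $\Phi$ has been added to every layer, $C$ is Monge by Observation 2.3.

*Extraction of a ray.* Let $C'\prec C$. By rigidity, $\delta C'=\theta_j\,\delta C$ on the product of tile $j$ with $[n]$, for some number $\theta_j$. Consider a tie with amount $\lambda>0$, and let $\theta$ and $\theta'$ be the factors of the lower and the upper tile. On these tiles $G'_t$ has the forms $u+\theta\lambda1_\top$ and $u'+\theta'\lambda1_\bot$. The two edges with increment zero give

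$$u=u',\qquad u+\theta\lambda=u'+\theta'\lambda .$$

Hence all $\theta_j$ are equal.

Now $\delta C$ is a sum of densities of irreducible arrays $C'\prec C$. At least one of them has a positive common factor, and all our choices can be read off from its ray. By Lemma 2.2, $r\ge2^{k\tau}$.

Next choose $\rho_j=2^k$ for odd $j$ and $\rho_j=1$ for even $j$. By (2), the last odd tile ends in the state $2^{k\lceil\tau/2\rceil}Z$. So some extremal ray of $\mathcal M$ has two nonzero density values with ratio at least $2^{k\tau/2}$. For an integer generator these values are integers, and each is at most twice the largest entry. Thus $H\ge2^{k\tau/2-1}$.

*General formats.* By Lemma 2.7 and Observation 2.1(ii), neither $r$ nor $H$ increases when $L$ is replaced by a sublattice. Let $n_1\le\dots\le n_d$. By assumption, either $d\ge4$, or $d=3$ with $n_1\ge3$ and $n_2\ge4$.

Suppose that $n_d\ge54$. Take $P=[2]^3$ in the first case and $P=[3]\times[4]$ in the second. Rounding the first sides down to multiples of the sides of $P$ leaves $\tau\ge N/(48n_d)$ tiles. So $k\tau\ge N/3072$.

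If $n_d<54$ and $N>53^{55}$, then $d\ge56$. Replace the product of the last 53 chains by one of its maximal chains. The resulting sublattice has dimension at least four, a side of length at least 54, and at least $N/53^{53}$ points. The previous case applies to it. □

Finally, formula (1) can be used to encode arbitrary linear equations. The result is in the spirit of the theorem of De Loera and Onn [2] on transportation polytopes with three layers.

**Theorem 2.11:** *(Universality of three layers). For every integer matrix $A$, the cone $\{x\ge0:Ax=0\}$ is linearly isomorphic to a face of the cone of nonnegative $3\times m\times n$ Monge arrays, with $m$ and $n$ polynomial in the binary size of $A$. In particular, every pointed rational polyhedral cone is isomorphic to such a face.*

*Proof:* A new variable equal to $2x$ is obtained from the equations $x'=x$ and $x''=x+x'$. By binary expansion we may therefore assume that the system reads

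$$\sum_{i\in I_{2j+1}}x_i=\sum_{i\in I_{2j+2}}x_i\qquad(j=1,\dots,J).$$

Put $m=2J+3$. We prescribe a sequence of moves, one at each time.

For each variable $x_i$ in turn, let $b_1>\dots>b_l$ be the indices $b$ with $i\in I_b$, and put $b_0=m$ and $b_{l+1}=0$. Make the moves $U(m,b_h,b_{h+1})$ for $h=0,\dots,l$. After all variables, make for each $j$ the three moves

$$U(m,m,2),\qquad U(2j+1,2,1),\qquad U(2j+2,1,0).$$

Consider the Monge arrays that begin in state zero, make these moves with arbitrary amounts, and have state zero on each square immediately after a move that lowers it. Each of these conditions says that $\delta C$ vanishes on certain squares. So they define a face of $\mathcal K$.

By (1), the conditions on the squares $Y_b$ force all moves for the variable $i$ to have one amount $x_i\ge0$. Together these moves add $x_i$ to every $X_b$ with $i\in I_b$. The conditions on $Y_2$ and $Y_1$ force the three moves for $j$ to have one amount. The conditions on $X_{2j+1}$ and $X_{2j+2}$ say that this amount equals both sides of equation $j$. Conversely, every nonnegative solution gives nonnegative amounts and states.

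The face is thus isomorphic to the given cone, and Lemma 2.2 turns it into a face of $\mathcal M$. Every pointed rational polyhedral cone takes the given form when its slacks are used as coordinates. □

## 3 Applications

The extremal rays were used in [12] to show that one solution is optimal for all Monge costs at once. The basic question is the following *dominance problem*: given arrays $F$ and $F'$, does $\langle F,C\rangle\le\langle F',C\rangle$ hold for every Monge array $C$? Here $\langle F,C\rangle=\sum_xF(x)C(x)$.

For probability distributions this is comparison in the supermodular order. In two dimensions it amounts to comparing marginals and distribution functions (Tchen [13]). In general it can be decided by linear programming; see Meyer and Strulovici [10]. Theorem 2.5 gives a direct criterion for two layers.

**Theorem 3.1:** *Let $D=F'-F$ have format $m\times n\times2$, and put $w(\sigma)=\langle D_1+D_2,R_\sigma\rangle$. Dominance holds if and only if $D$ sums to zero on every slice, $w\ge0$, and*

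$$\langle D_1,1_U\rangle+\sum_{\sigma\text{ raised by }U}w(\sigma)\ \ge\ 0\qquad\text{for every upset }U.\tag{3}$$

*This can be tested with $O(mn)$ additions and comparisons.*

*Proof:* Every Monge array is a sum array plus a nonnegative combination of the arrays $(R_\sigma,R_\sigma)$ and $W_U$. We may take $W_U=(B+1_U,B)$, where $B$ is the sum of the $R_\sigma$ over the squares raised by $U$. This gives the three conditions.

The values of $w$ are two-dimensional partial sums. The left side of (3) is the cost of the boundary path of $U$ under the following charges. A downward step costs the sum of the entries of $D_1$ to its right in the same row. An interior turn from left to down at $\sigma$ costs $w(\sigma)$. If the direction of the last step is recorded, finding the cheapest path is a shortest path problem in an acyclic graph of size $O(mn)$. □

With one more layer, the problem is as hard as linear programming.

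**Theorem 3.2:** *For integer $3\times m\times n$ arrays given in binary, the dominance problem is P-complete under logarithmic space reductions.*

*Proof:* The problem is a linear program, so it lies in P. Deciding whether $Ax=b$, $x\ge0$ is infeasible is P-hard (Dobkin, Lipton and Reiss [3]).

Apply the construction of Theorem 2.11 to $Ax-bx_0=0$. It yields a face of $\mathcal K$ defined by $\delta C=0$ on a set $\Sigma$ of squares. On this face $x_0=\delta C(\sigma_0)$, where $\sigma_0$ is a square whose density is the amount of the first move for $x_0$. Put $N=3mn$ and

$$\ell(C)=2^N\sum_{\sigma\in\Sigma}\delta C(\sigma)-\delta C(\sigma_0).$$

If the system is feasible, then $\ell$ is negative somewhere on the face. Suppose that it is infeasible, and let $C$ be the primitive generator of an extremal ray of $\mathcal M$. If $\delta C$ lies in the face, then $\ell(C)=0$. Otherwise $\ell(C)\ge2^N-2H\ge0$ by Theorem 2.10. Since $\ell$ vanishes on constant arrays, it is nonnegative on all Monge arrays.

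So the system is infeasible exactly when dominance holds for $F=0$ and the coefficient array $F'$ of $\ell$. The moves, the set $\Sigma$ and the entries of $F'$ can be produced from the bits of $(A,b)$ with a fixed number of counters. □

## 4 Conclusion

The description of the nonnegative Monge cone extends from matrices to the formats $m\times n\times2$ and $3\times3\times n$. In every other sufficiently large format with $d\geq3$, the number of rays and the size of their entries are at least exponential in the size of the array.

Our constants are far from optimal. It would be interesting to find the exact growth rates for $3\times4\times n$ and $2\times2\times2\times n$, the two smallest families with exponentially many rays. One may also ask for a corresponding division of all finite distributive lattices, which would cover Monge arrays with infinite entries.
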